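# Privacy of Binary Oracle Gossip from Unobserved Activation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In Binary Oracle gossip, two neighbours learn only which of them holds the larger value, and both move by a public stepsize. We prove that this method can be private although no node adds noise or draws a secret random number. Consider a passive observer who records a set of edges forever, but not the exact activation times of the others. If the method converges, the observer learns the net flow into each untapped component. Up to an error that vanishes as the initial stepsize grows, it learns nothing else, except possibly the order of neighbouring inputs.

With Poisson activations, this holds on every graph for a wide class of convex decreasing stepsizes. In discrete time, it holds for randomly perturbed public stepsizes of limited decay rate in two cases: the clock is sufficiently fine and has idle ticks, or few edges are tapped and the remaining graph is not bipartite. For bounded inputs, a public offset also hides the order, which gives exact averaging with statistical security.

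## 1 Introduction

We study the average consensus problem on a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with nodes $\{1,\dots,n\}$, $m\ge1$ edges and maximum degree $d$. Node $i$ holds a private input $c_i\in\mathbb R$. All nodes want to compute $\bar c=\frac1n\sum_i c_i$ by interacting with their neighbours.

In Standard Gossip [2], the endpoints of a random edge exchange their values and average them. Hanzely, Konečný, Loizou, Richtárik and Grishchenko [1] proposed to protect the inputs by replacing this exchange with a *Binary Oracle*, which only compares the two values. They proved convergence rates and left formal privacy guarantees open.

It is not obvious that a guarantee exists. The oracle is queried infinitely often, at finer and finer scales. An observer who adds up the steps on an edge knows exactly how much has crossed it, and infinitely many comparisons could in principle determine every digit of every input.

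We show that the randomness of the activation schedule can prevent this. The unobserved edges carry random amounts, and these amounts mask the inputs.

### 1.1 Background

*Secret masks.* Exact private consensus is usually obtained from secret random numbers. Examples are noise that is added and later withdrawn [1, 3] and random coupling weights [4]. Correlated noise also underlies recent protocols such as [5].

The closest guarantee to ours is that of Gupta, Katz and Chopra [6]. Their nodes first exchange uniformly random real numbers over private channels. A passive coalition that does not disconnect the graph then learns only the sum of the other inputs. We reach the same leakage, up to an arbitrarily small statistical error, using oracle answers alone. In exchange, we need part of the schedule to be unknown to the observer, which [5, 6] do not.

*Differential privacy.* Nozari, Tallapragada and Cortés [7] proved that pure differential privacy is incompatible with exact convergence when all messages are observed and each update is determined by the node's state and those messages. Our setting is different, since the updates also depend on activation times that the observer does not know exactly.

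*Randomness that is already present.* Privacy has been derived from the randomness of rumour spreading [8] and of zeroth-order gradient estimators [9]. Sign-based consensus has been studied for its convergence [1, 10]. We know of no earlier formal privacy guarantee for the Binary Oracle.

*Techniques.* Our discrete-time proof borrows the second-moment method used for Bernoulli convolutions and random iterated function systems [11, 12]. The low-order digits of the public stepsizes act like the seed in the leftover hash lemma [13]. Two difficulties are specific to our problem: the signs depend on the state, and we must condition on everything the observer sees. The convergence proof is a standard argument for geometric step decay on sharp functions [14].

### 1.2 Main Contributions

In the results below, the observer is passive and the oracle is ideal, so the endpoints learn only its answer. The nodes share a clock, and all stepsizes are public.

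**Poisson clock.** For suitable convex decreasing stepsizes, including $\sigma_0/\sqrt{1+t}$, we bound the leakage on every graph and for every set of tapped edges. The observer may even hear every answer on every edge, provided it knows the times of untapped activations only to a finite resolution.

**Discrete clock.** Here each tick supplies finitely many random bits, while the inputs have infinitely many digits to hide. We show that privacy nevertheless holds over the infinite horizon, for randomly perturbed stepsizes and under the conditions in Table 1. The case without idle ticks is exactly Algorithm 2 of [1]. This is our main technical result.

**Exactness and limits.** In these settings, privacy is compatible with convergence to the exact average. The net flows necessarily leak, and Standard Gossip admits no bound of the same kind. A discrete clock also imposes a speed limit on private convergence.

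| Method and clock | Tapped edges | Distance between views | Result |
|---|---|---|---|
| Standard Gossip | some node has a tapped and a hidden edge | $\ge 1/d$ for some arbitrarily close inputs | Lemma 2 |
| Binary Oracle, Poisson | any | $O(d^3\rho/\sigma_0)$ for $\lambda(t)=\sigma_0/\sqrt{1+t}$ | Theorem 3 |
| Binary Oracle, no idle ticks | few, and the rest is not bipartite | $\le K(\rho/\sigma_0)^\beta$ | Theorem 4(i) |
| Binary Oracle, fine clock with idle ticks | any | $\le K(\rho/\sigma_0)^\beta$ | Theorem 4(ii) |

*Table 1. The upper bounds concern inputs with the same demands and comparisons, at distance $\rho$ (Section 1.3). The initial stepsize has order $\sigma_0$. In the last two rows the stepsizes are randomly perturbed and their decay rate is limited.*

### 1.3 Measure of Privacy

Fix a set $F\subseteq\mathcal E$ of *tapped* edges, and call the edges in $H=\mathcal E\setminus F$ *hidden*. The *view* $V(c)$ consists of all stepsizes, together with the time, edge and answer of every activation in $F$, over the infinite horizon. We measure leakage by the total variation distance $\mathrm{TV}(V(c),V(c'))$ between the laws of two views.

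A coalition of curious nodes is the case where $F$ consists of the edges touching the coalition. Its members additionally know their own inputs.

For $e=(i,j)$, let $a_e\in\mathbb R^n$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. We use three notions.

- The *comparisons* of $c$ are $o_e(c)=1$ if $c_i<c_j$, and $o_e(c)=-1$ otherwise.
- The *demands* of $c$ are the numbers $\sum_{i\in S}(\bar c-c_i)$, where $S$ ranges over the components of $(\mathcal V,H)$.
- The *hidden distance* is

$$\rho_H(c,c')=\min\Big\{\sum_{e\in H}|y_e| \;:\; c'-c\in\sum_{e\in H}y_ea_e+\mathbb R\mathbf 1\Big\}.$$

The hidden distance is finite exactly when $c$ and $c'$ have the same demands.

### 1.4 Outline

Section 2 describes the method and what it must reveal. Section 3 states the privacy and complexity results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Dual View of the Binary Oracle

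### 2.1 The Method and Its Clocks

**Algorithm (Binary Oracle [1]).** Start from $x=c$. When edge $e$ is activated and the current stepsize is $\lambda>0$, obtain the answer $s=o_e(x)$ and set

$$x\leftarrow x+s\lambda a_e.$$

The stepsize depends only on the time. We consider two clocks. In both, each edge is activated once per unit of time on average.

- *Poisson clock.* The edges have independent Poisson processes of rate $1$. The stepsize at time $t$ is $\lambda(t)$.
- *Discrete clock of resolution $\theta\in(0,1/m]$.* Tick $t=0,1,\dots$ occurs at time $t\theta$ and has stepsize $\lambda^t$. The ticks are independent, and at most one edge is activated in each. Every edge has probability $\theta$, and with probability $1-m\theta$ the tick is idle.

The choice $\theta=1/m$ gives Algorithm 2 of [1].

### 2.2 What the Observer Must Learn

As in [1], write $x=c+\sum_e y_ea_e$, where the dual variable $y_e$ is the signed sum of the steps taken on $e$. The observer knows $y_e$ for every $e\in F$.

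**Lemma 1.** *Suppose that the method converges almost surely to the average, both from $c$ and from $c'$. If their demands differ, then $\mathrm{TV}(V(c),V(c'))=1$.*

*Proof.* All edges leaving a component $S$ of $(\mathcal V,H)$ are tapped. Hence the view determines $\sum_{i\in S}(x_i-c_i)$ at all times. Its limit is the demand of $S$. ∎

The initial comparisons can also leak. With a discrete clock, the comparison on a given tapped edge is revealed at tick $0$ with probability $\theta$, whatever the stepsizes are.

### 2.3 Standard Gossip

A hidden schedule alone does not give privacy. For Standard Gossip, the view contains the values exchanged on tapped edges.

**Lemma 2.** *Suppose that node $i$ has a tapped edge $f$ and a hidden edge $e$. For Standard Gossip, every $c$, and all but countably many $z\in\mathbb R$,*

$$\mathrm{TV}(V(c),V(c+za_e))\ge 1/d.$$

*Proof.* From input $c$, every transmitted value lies in the countable set $Q$ of rational combinations of the $c_j$. With probability at least $1/d$, the first edge activated at $i$ is $f$. From input $c+za_e$, node $i$ then transmits $c_i\pm z$, which lies outside $Q$ for all but countably many $z$. ∎

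## 3 Private Gossip without Secret Noise

### 3.1 Private Gossip via a Poisson Clock

We allow a stronger observer in this subsection. For $\vartheta\in(0,\infty]$, let $V_\vartheta(c)$ consist of $V(c)$ and, for every hidden edge, its sequence of answers and its activation times rounded down to multiples of $\vartheta$. When $\vartheta=\infty$, no hidden times are given.

**Theorem 3.** *Let $\lambda$ be positive, convex and continuously differentiable, with $\lambda'<0$ and*

$$I(\lambda)=\int_0^\infty\frac{(1+t)^2e^{-t}}{|\lambda'(t)|}\,dt<\infty .$$

*For every $F$, and all $c,c'$ with the same demands and comparisons,*

$$\mathrm{TV}(V_\vartheta(c),V_\vartheta(c'))\le\big(50d^3+1/\vartheta\big)\,I(\lambda)\,\rho_H(c,c').$$

For $\lambda(t)=\sigma_0/\sqrt{1+t}$, the continuous-time form of a rule in [1], we have $I(\lambda)\le130/\sigma_0$. Thus the resolution available to the observer is fixed by the initial stepsize, however long it listens. The constant depends on the graph only through $d$.

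### 3.2 Private Gossip via a Discrete Clock

The proof of Theorem 3 cancels a change of input by moving one activation time. With a discrete clock this is impossible: after finitely many ticks, the state takes only finitely many values given the stepsizes. We instead reduce the discrepancy between two runs infinitely many times, always keeping it far below the current stepsize.

We use stepsizes

$$\lambda^t=\sigma_t\xi_t,\qquad e^{-\gamma\theta}\le\sigma_{t+1}/\sigma_t\le1. \tag{1}$$

Here $\gamma>0$, the *envelope* $(\sigma_t)$ is positive and deterministic, and the $\xi_t$ are independent and uniform on $[1,2]$. The $\xi_t$ are independent of the inputs and the schedule, and *the observer knows all of them*. The distance between views is therefore the average, over stepsize sequences, of the distance for a fixed public sequence.

Let $\chi$ be the least number of hidden edges whose removal either splits a component of $(\mathcal V,H)$ or leaves a bipartite graph. We have $\chi\ge1$ exactly when $H$ contains an odd cycle. Also $\chi\le|H|/2$, since some cut contains half the edges. For $\chi\ge1$, put

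$$h=\chi\ln(2|H|/\chi).$$

**Theorem 4.** *Use the stepsizes (1), and assume one of the following.*

*(i) $\theta=1/m$, $\chi\ge1$, $|F|\le h/16$ and $\gamma\le h/(512n^2)$.*

*(ii) $\theta\le1/(2m)$ and $\ln(1/\theta)\ge16\ln d+76\gamma+140$, with $F$ arbitrary.*

*There are $K,\beta>0$, depending only on $\mathcal G,\theta,\gamma$, such that all $c,c'\in\mathbb R^n$ with the same demands and comparisons satisfy*

$$\mathrm{TV}(V(c),V(c'))\le K\left(\frac{\rho_H(c,c')}{\sigma_0}\right)^{\beta}.$$

Since $h\ge\ln(2|H|)$, case (i) allows any $\frac1{16}\ln(2|H|)$ tapped edges that leave an odd cycle hidden. On a large complete graph, it allows a coalition of $\frac1{17}\ln n$ nodes. Case (ii) allows every coalition on every graph. For bounded $\gamma$, a clock resolution that is polynomially small in $n$ suffices. We have not optimized the constants.

### 3.3 Complexity Results

We next check that private stepsizes can also solve the problem. Let $\alpha$ be the smallest positive eigenvalue of the Laplacian of $\mathcal G$. For an integer $k\ge1$, set $T=k\ln2/\gamma$ and

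$$\sigma(t)=\begin{cases}\sigma_0e^{-\gamma t},&t\le T,\\[2pt] \sigma_0e^{-\gamma T}/(1+\gamma(t-T)),&t>T.\end{cases} \tag{2}$$

Use $\lambda(t)=\sigma(t)$ with the Poisson clock, and $\sigma_t=\sigma(t\theta)$ in (1) with a discrete clock.

**Theorem 5.** *With these stepsizes, $x\to\bar c\mathbf 1$ almost surely. Moreover, let $\delta\in(0,1)$ and suppose that*

$$B\ge\max\Big\{\frac{500m}{\sqrt\alpha},\,32\ln\frac{3k}\delta\Big\},\qquad \gamma\le\frac{\sqrt\alpha}{10B},\qquad \|c-\bar c\mathbf 1\|\le\frac{B\sigma_0}2 .$$

*Then $\|x-\bar c\mathbf 1\|\le2^{-k-1}B\sigma_0$ at time $T$ with probability at least $1-\delta$.*

For inputs in $[0,R]$, the initial comparisons can be hidden too. Start from $c+b$, where $b_i=2R\big(i-\frac{n+1}2\big)$. This public offset sums to zero, so it amounts to a nonzero starting point for the dual variables.

**Corollary 6.** *Let $0<\epsilon\le R$ and $0<\delta\le1/2$, and start from $c+b$. Consider the Poisson clock with any $F$ and view $V_\vartheta$, or a discrete clock and any $F$ satisfying (i) or (ii) for some $\gamma>0$. The parameters in (2) can be chosen, independently of $F$ and the inputs, so that for all $c,c'\in[0,R]^n$:*

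1. *The method converges almost surely to the exact average. Its error at time $T$ is at most $\epsilon$ with probability at least $1-\delta$.*
2. *The views are at distance at most $\delta$ if $c,c'$ have the same demands, and at distance $1$ otherwise.*

*For the Poisson clock one can take*

$$T=O\Big(k\Big(\frac m\alpha+\frac{\log(k/\delta)}{\sqrt\alpha}\Big)\Big),\qquad k=O\Big(\log\frac{nR(1+1/\vartheta)}{\epsilon\delta}\Big).$$

A coalition covered by the corollary that does not disconnect $\mathcal G$ therefore learns, up to $\delta$, only its own inputs and the average. If $(\mathcal V,H)$ is connected, all inputs have the same demands, so the view is $(0,\delta)$-differentially private. With the Poisson clock and $F=\emptyset$, this includes an eavesdropper who hears every answer in the network and knows all times to resolution $\vartheta$.

With a discrete clock, private convergence cannot be arbitrarily fast.

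**Theorem 7.** *Consider a discrete clock and any public stepsizes independent of the inputs and the schedule. Suppose that exactly $\kappa\ge1$ hidden edges leave a set $S\subset\mathcal V$, and let $e$ be one of them. Assume that, for every $z\in[0,Z]$,*

- *the run from $c+za_e$ has error at most $\epsilon$ after $N$ ticks with probability at least $3/4$;*
- *$\mathrm{TV}(V(c),V(c+za_e))\le1/4$.*

*Then*

$$N\theta\ \ge\ \frac{\ln\big(3Z/(16\sqrt n\,\epsilon)\big)}{\kappa\big(2+8\ln(1/(\kappa\theta))\big)}.$$

## 4 Conclusion

Under the conditions of Theorems 3 and 4, the Binary Oracle protects the inputs, as its proposers expected. The protection comes from combining the weak oracle with unobserved activation times. With a public offset, the observer learns the demands and, up to a prescribed error, nothing more.

Three cases are not covered: discrete time with a fixed rule such as $\lambda^t=\sigma_0/\sqrt{t+1}$; large coalitions or bipartite hidden graphs when there are no idle ticks; and nodes that deviate from the protocol.

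## Appendix A. Proofs for Sections 3.1 and 3.2

### A.1 Stored Answers

Two edges *meet* if they share a node, so every edge meets itself. It is convenient to run the method on pairs $(x,o)$, where $o\in\{\pm1\}^{\mathcal E}$ is arbitrary. When $e$ is activated, the answer is $o_e$. After the move, we *reset* $o_g:=o_g(x)$ for every $g$ meeting $e$.

From its first reset onwards, $o_g$ is the true comparison. Started from $(c,o(c))$, this process is the Binary Oracle.

Adding a multiple of $\mathbf 1$ to $x$ does not change the view. It therefore suffices to compare starting points $(x,o)$ and $(x+\sum_{e\in H}y_ea_e,\,o)$. We may do so one edge at a time, because the intermediate points need not be consistent with $o$.

### A.2 Proof of Theorem 3

By the triangle inequality, it suffices to compare $(x,o)$ with $(x+za_e,o)$, where $e\in H$ and $z\in\mathbb R$. Let $\tau$ and $T$ be the first and second activation times of $e$. The density of $T$ is $te^{-t}$. Given all activation times except $\tau$, the time $\tau$ is uniform on $(0,T)$.

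*Step 1: near ties are rare.* Consider the two runs with all activations of $e$ deleted. Call the outcome *bad* if their vectors $o$ differ before time $T$.

The first difference must occur at a reset of one of the at most $2d$ edges $g$ meeting $e$. At that reset, the first run has $|\langle a_g,x\rangle|\le2|z|$.

Fix $g$ and $T$. The resets of $g$ form a Poisson process of rate at most $2d$. Let $v$ be the value of $\langle a_g,x\rangle$ at time $0$ or just after a reset. If the next reset occurs at time $t$, the value becomes $v\pm\lambda(t)$ or $v\pm2\lambda(t)$. A near tie thus requires

$$\big|\lambda(t)-|v|\big|\le2|z|\quad\text{or}\quad\big|2\lambda(t)-|v|\big|\le2|z|.$$

By convexity, the set of such $t\le T$ has measure at most $6|z|/|\lambda'(T)|$. The next reset time has conditional density at most $2d$. In expectation, at most $1+2dT$ waiting intervals begin before $T$. Hence

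$$\mathbb P(\text{bad}\mid T)\le\frac{2d\,(1+2dT)\,12d\,|z|}{|\lambda'(T)|}.$$

Integrating over $T$ gives $\mathbb P(\text{bad})\le48d^3I(\lambda)|z|$.

*Step 2: moving one activation.* Condition on all times except $\tau$, and suppose that the outcome is not bad. Cut $(0,T)$ into cells at the multiples of $\vartheta$ and at the activations of other edges meeting $e$. Within a cell, $s=o_e$ is constant and equal in the two runs of Step 1.

Suppose that the actual runs first activate $e$ at times $\tau,\tau'$ in the same cell, with

$$s\lambda(\tau)=z+s\lambda(\tau'). \tag{3}$$

All earlier answers agree. Between $\tau$ and $\tau'$, only edges disjoint from $e$ are activated, and their answers agree too. Afterwards the pairs $(x,o)$ coincide. The rounded times also agree, so the views are identical.

The density of $\lambda(\tau)$ is monotone and bounded by $1/(T|\lambda'(T)|)$. Let $p$ be its restriction to the image of one cell. Since the superlevel sets of $p$ are intervals,

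$$\int\min\{p(\ell),p(\ell-sz)\}\,d\ell\ \ge\ \int p-\frac{|z|}{T|\lambda'(T)|}.$$

We can therefore couple $\tau,\tau'$ to satisfy (3) in a common cell, losing at most $|z|/(T|\lambda'(T)|)$ of probability per cell. Given $T$, the expected number of cells is at most $1+(2d+1/\vartheta)T$. Integration gives a total loss of at most $(2d+1/\vartheta)I(\lambda)|z|$. Adding the bound from Step 1 completes the proof. ∎

### A.3 Two Lemmas for the Discrete Clock

Denote an idle tick by the symbol $0$, and put $a_0=0$. In case (i), let $J=H$. In case (ii), let $J=\{0,e\}$ for one hidden edge $e$. Put

$$W=\operatorname{span}\{a_f:f\in J\},\qquad D=\dim W.$$

Call a tick *secret* if its symbol is in $J$, and *public* otherwise. The *$J$-view* consists of all $\xi_t$ and the position, edge and answer of every public tick. It determines the view $V$.

Below, $K$ and $\mu$ denote positive constants that depend only on $\mathcal G,\theta,\gamma$ and may change from line to line.

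Consider a block of $N$ ticks, with $N$ even, started from an arbitrary $(x,o)$. Put

$$w=N\theta,\qquad L=\gamma w.$$

Rescale so that the envelope starts at $1$. It then stays in $[e^{-L},1]$ during the block. Let $\omega$ be the positions and edges of the public ticks, and let $\eta$ be the sequence of secret symbols. Given $\omega$, the entries of $\eta$ are independent and identically distributed.

We need four definitions.

- A schedule is *typical* if every edge is activated between $w/4$ and $w$ times in each half of the block. This is one condition on $\omega$ and one on $\eta$. By Chernoff's inequality, it fails with probability at most $4me^{-w/16}$.
- The *trace* of a run consists of its answers at public ticks and its final vector $o$.
- Let $u=1/\lceil e^{2L}\rceil$. At secret ticks, write $\xi_t=\hat\xi_t+u\zeta_t$, where $\hat\xi_t$ is $\xi_t$ rounded down to a multiple of $u$. At public ticks, put $\hat\xi_t=\xi_t$. The $\zeta_t$ are independent, uniform on $[0,1)$, and independent of $\hat\xi$. The *rounded run* starts from $(x,o)$ and uses $\hat\xi$.
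- Two secret sequences $\eta,\eta'$ are *separated* if, in each half of the block and for every choice of signs, the vectors $\pm a_{\eta_t}\pm a_{\eta'_t}$ span $W$.

Given $\omega$ and $\hat\xi$, let $M$ be the number of distinct traces of rounded runs with typical $\eta$. Let $q$ be the maximum, over typical $\eta$, of the probability that an independent $\eta'$ is not separated from $\eta$, given $\omega$. If no $\eta$ is typical, put $M=q=0$.

The first lemma says that there are too few traces to identify the secret schedule.

**Lemma 8.** *For typical $\omega$, we have $\mathbb E[Mq\mid\omega]\le Ke^{-16D^2L}$.*

*Proof in case (i).* There are at most $2w|F|$ public ticks, so $M\le2^{2w|F|+m}$.

Suppose that $\eta,\eta'$ are not separated. Then some nonzero $\psi\in W$ satisfies

$$|\langle\psi,a_{\eta_t}\rangle|=|\langle\psi,a_{\eta'_t}\rangle|$$

at all secret ticks of one half.

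Partition $H$ into the level sets of $f\mapsto|\langle\psi,a_f\rangle|$. Each level set omits at least $\chi$ edges. For level zero, this holds because $\psi$ is nonconstant on some component of $(\mathcal V,H)$. For a positive level, it holds because the level set contains no odd cycle.

Consequently, some union $E'$ of level sets satisfies $\chi/2\le|E'|\le|H|/2$. Indeed, if a level set has at least $\chi/2$ edges, take the smaller of it and its complement. Otherwise, add level sets until the size first reaches $\chi/2$.

At every tick of that half with $\eta_t\in E'$, we also have $\eta'_t\in E'$. For a fixed $E'$ and typical $\eta$, this has probability at most

$$\big(|E'|/|H|\big)^{|E'|w/4}\le e^{-wh/8}.$$

The last inequality holds because $y\ln(|H|/y)$ is concave, increases up to $|H|/4$, and has equal values at $|H|/4$ and $|H|/2$. Its minimum on $[\chi/2,|H|/2]$ is therefore $h/2$.

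A union bound over the halves and the sets $E'$ gives $q\le2^{m+1}e^{-wh/8}$. Since $|F|\le h/16$ and $\gamma\le h/(512n^2)$,

$$Mq\le Ke^{-wh/32}\le Ke^{-16D^2L}.$$

*Proof in case (ii).* Here $D=1$. A secret tick activates $e$ with probability at most $2\theta$. Sequences that are not separated agree on an entire half, so

$$q\le2(2\theta)^{w/4}. \tag{4}$$

Call a public tick *local* if its edge meets $e$. There are at most $4dw$ local ticks. Let $Y_t$ be the signed amount moved on $e$ before tick $t$ in the rounded run. Let $\delta_t$ be the power of two in $(\sigma_t/(2d),\sigma_t/d]$, and put $\hat Y_t=\delta_t\lfloor Y_t/\delta_t\rfloor$.

We first count the possible sequences of values $\hat Y_t$ at local ticks. The local ticks and the halvings of $\delta_t$ form a fixed list of $\ell\le4dw+1.5L+1$ markers. The sequence is determined by three pieces of data.

1. The placement of at most $j=\lfloor2w\rfloor$ activations of $e$ among the gaps between markers. The number of choices is at most
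$$\binom{j+\ell+1}{j}\le d^j(1+1/d)^{j+\ell+1}\le Kd^{2w}e^{6w+1.5L}.$$
2. The change of $\lfloor Y/\delta_t\rfloor$ at each activation of $e$. This is an integer in $[-4d,4d]$, which gives at most $(9d)^{2w}$ choices.
3. One new binary digit at each halving, which gives at most $2e^L$ choices.

All possible sequences thus lie in a set of size at most $K(81e^6d^4)^we^{3L}$ that does not depend on $\xi$.

Fix one sequence $\hat Y$ in this set. We list the public answers compatible with it by a branching process, revealing the multipliers at public ticks in order. Along a branch, let $\tilde x^t$ be $x$ plus the public moves before tick $t$. The state is then $\tilde x^t+Y_ta_e$. The branch determines the answer at every public tick that is not local.

For a local tick $t$ with edge $g$, let $r(t)$ be the last earlier public tick whose edge meets $g$. At most two local ticks have no such predecessor. We allow both answers at those ticks, so we start with at most four branches.

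At every other local tick, the branch determines the answer unless

$$\big|\langle a_g,\ \tilde x^{r(t)+1}+\hat Y_ta_e\rangle\big|\le\delta_t .$$

If this happens, we split the branch immediately after tick $r(t)$, with one child for each answer at $t$. The answer at $r(t)$ was fixed before $\xi_{r(t)}$ was revealed. Hence the split has conditional probability at most $2\delta_t/\sigma_{r(t)}\le2/d$.

A tick $r$ equals $r(t)$ for at most two ticks $t$, one for each endpoint of its edge. So a branch has at most four children at tick $r$, and their expected number is at most

$$1+\frac6d\,\#\{t:r(t)=r\}.$$

The expected final number of branches is therefore at most $4e^{24w}$. Summing over $\hat Y$ and allowing all $2^m$ final vectors $o$, we get

$$\mathbb E[M\mid\omega]\le K(81e^{30}d^4)^we^{3L}.$$

Together with (4) and the assumption on $\theta$, this gives $\mathbb E[Mq\mid\omega]\le Ke^{-16L}$. ∎

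The second lemma says that one block replaces a small discrepancy by a much smaller one.

**Lemma 9.** *Let $z\in W$ satisfy $\|z\|\le e^{-7DL}$. Let $U$ be independent of everything else and uniform on the centred ball of radius $e^{-15DL}$ in $W$. The laws of*

$$(\omega,\ \xi,\ \text{trace},\ \text{final state}+U)$$

*for the runs from $(x,o)$ and $(x+z,o)$ are at distance at most $Ke^{-\mu N}$.*

*Proof. Step 1: the low-order digits rarely affect the answers.* Consider the true run from $(x,o)$. When $g$ is reset at tick $t$, the value $\langle a_g,x\rangle$ has just changed by $\pm\sigma_t\xi_t$ or $\pm2\sigma_t\xi_t$. The sign does not depend on $\xi_t$, so the new value has conditional density at most $e^L$.

Hence, except with probability $4mN^2e^{-L}$, every reset satisfies

$$|\langle a_g,x\rangle|>2Ne^{-2L}.$$

As long as the answers agree, rounding the multipliers or shifting by $z$ changes each $\langle a_g,x\rangle$ by at most $2Ne^{-2L}$. By induction, on this event the rounded run and both true runs have the same answers and the same final $o$.

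Let $s_t(\eta)$ and $\hat X(\eta)$ be the answers and final state of the rounded run, with $s_t=1$ at idle ticks. On the same event, the true final states are $X(\eta)$ and $X(\eta)+z$, where

$$X(\eta)=\hat X(\eta)+u\sum_{t\text{ secret}}\sigma_t\zeta_t\,s_t(\eta)\,a_{\eta_t}. \tag{5}$$

Neither $\hat X$, nor the $s_t$, nor the trace of the rounded run depends on $\zeta$.

*Step 2: a second moment.* Fix a typical $\omega$ and fix $\hat\xi$. For a trace $v$, let $\mathcal T_v$ be the set of typical $\eta$ whose rounded run has trace $v$. Let $P(\eta)$ be the probability of $\eta$ given $\omega$, and put $P_v=P(\mathcal T_v)$.

The trace fixes all public moves. Thus the points $X(\eta)$ with $\eta\in\mathcal T_v$ lie in one translate of $W$, within a ball of radius $3N$. Let $\varphi$ be the density of $U$, and define on this translate

$$f_v=\sum_{\eta\in\mathcal T_v}P(\eta)\,\varphi(\cdot-X(\eta)).$$

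By Step 1 and the bound for atypical schedules, it suffices to bound the expectation of $\sum_v\|f_v-f_v(\cdot-z)\|_1$.

Put $\Lambda=\varphi*\varphi$ and $\Psi(y)=2\Lambda(y)-\Lambda(y+z)-\Lambda(y-z)$. Expanding the square gives

$$\|f_v-f_v(\cdot-z)\|_2^2=\sum_{\eta,\eta'\in\mathcal T_v}P(\eta)P(\eta')\,\Psi\big(X(\eta)-X(\eta')\big).$$

We always have $\Psi\le2\|\varphi\|_\infty\le Ke^{15D^2L}$. The pairs that are not separated therefore contribute at most $KP_v\,q\,e^{15D^2L}$.

For a separated pair, choose in each half $D$ ticks at which the vectors $s_t(\eta)a_{\eta_t}-s_t(\eta')a_{\eta'_t}$ form a basis of $W$. By (5), as a function of $\zeta$,

$$X(\eta)-X(\eta')=Z_1+Z_2+Z_3,$$

where the three terms are independent and $Z_1,Z_2$ are uniform on parallelepipeds.

The two bases come from a finite family determined by $\mathcal G$. Their vectors are scaled by factors $u\sigma_t\ge e^{-3L}/2$. Hence the densities $p_1,p_2$ of $Z_1,Z_2$ satisfy

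$$\|p_1\|_\infty\le Ke^{3DL},\qquad\|p_2-p_2(\cdot\pm z)\|_1\le Ke^{3L}\|z\|.$$

The density $p$ of $X(\eta)-X(\eta')$ then satisfies $\|p-p(\cdot\pm z)\|_\infty\le Ke^{6DL}\|z\|\le Ke^{-DL}$. Since $\Lambda$ is a probability density,

$$\mathbb E_\zeta\Psi\big(X(\eta)-X(\eta')\big)=\int\Lambda(y)\big(2p(y)-p(y-z)-p(y+z)\big)\,dy\le Ke^{-DL}.$$

Combining the two kinds of pairs, we obtain

$$\mathbb E_\zeta\|f_v-f_v(\cdot-z)\|_2^2\le K\big(P_v^2e^{-DL}+P_v\,q\,e^{15D^2L}\big).$$

*Step 3: summing over traces.* Each function $f_v-f_v(\cdot-z)$ is supported on a set of volume at most $KN^D$. Also $\sum_vP_v\le1$ and $\sum_v\sqrt{P_v}\le\sqrt M$. The Cauchy–Schwarz inequality gives

$$\mathbb E_\zeta\sum_v\|f_v-f_v(\cdot-z)\|_1\le KN^{D/2}\Big(e^{-DL/2}+\big(Mq\,e^{15D^2L}\big)^{1/2}\Big).$$

By Lemma 8 and Jensen's inequality, the average over $\hat\xi$ is at most $KN^{D/2}e^{-L/2}$. Since $w=\theta N$ and $L=\gamma\theta N$, all error terms are at most $Ke^{-\mu N}$. ∎

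### A.4 Proof of Theorem 4

Divide the ticks into consecutive blocks of lengths $N_j=2^jN_0$, with $N_0\ge2$ even. Let block $j$ start at tick $t_j$, and put

$$L_j=\gamma\theta N_j,\qquad r_j=\sigma_{t_j}e^{-7DL_j}.$$

Fix a horizon $t_k$. Let $\Delta_j$ be the supremum of the distance between the $J$-views on $[t_j,t_k)$ of runs started at $t_j$ from $(x,o)$ and $(x+z,o)$. The supremum is over all $(x,o)$ and all $z\in W$ with $\|z\|\le r_j$. Thus $\Delta_k=0$.

At the end of block $j$, add to the state of each run the perturbation of Lemma 9, scaled by $\sigma_{t_j}$, and leave $o$ unchanged. Its norm is at most

$$\sigma_{t_j}e^{-15DL_j}\le\sigma_{t_{j+1}}e^{-14DL_j}=r_{j+1}.$$

This changes the law of each view by at most $\Delta_{j+1}$. The future of a run depends only on its final state, its final $o$, and fresh randomness. By Lemma 9, the two modified views are therefore at distance at most $Ke^{-\mu N_j}$. Hence

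$$\Delta_j\le Ke^{-\mu N_j}+2\Delta_{j+1},$$

and so

$$\Delta_0\le K\sum_{j\ge0}2^je^{-\mu2^jN_0}\le Ke^{-\mu N_0}.$$

The bound does not depend on $k$. It holds on the infinite horizon, since the distance there is the limit of the distances on finite horizons.

Given a nonzero $z\in W$, take the largest even $N_0$ with $\|z\|\le\sigma_0e^{-7D\gamma\theta N_0}$. The $J$-views from $(x,o)$ and $(x+z,o)$ are then at distance at most

$$K(\|z\|/\sigma_0)^\beta,\qquad\beta=\frac{\mu}{7n\gamma\theta}.$$

If no such $N_0\ge2$ exists, this bound holds after enlarging $K$.

Finally, let $(y_e)$ attain $\rho_H(c,c')$. In case (i), apply the bound once, with $z=\sum_ey_ea_e$. In case (ii), apply it for each $e\in H$, with $J=\{0,e\}$ and $z=y_ea_e$, and add the results. In both cases $\|z\|\le\sqrt2\,\rho_H(c,c')$, and Section A.1 completes the proof. ∎

## Appendix B. Proofs for Section 3.3

### B.1 Proof of Theorem 5

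Condition on the multipliers and on the times at which some edge is activated. The activated edges are then independent and uniform. Put $r=\|x-\bar c\mathbf 1\|$ and $\nu=\sqrt\alpha/m$. As in [1], a step of size $\ell$ on edge $e$ gives

$$r_+^2=r^2-2\ell|\langle a_e,x\rangle|+2\ell^2,\qquad \mathbb E_e|\langle a_e,x\rangle|\ge\nu r. \tag{6}$$

The inequality follows from $\sum_e\langle a_e,x\rangle^2\ge\alpha r^2$. Since $|\langle a_e,x\rangle|\le\sqrt2\,r$, it also shows that $\nu\le\sqrt2$.

*Almost sure convergence.* By (2) and the law of large numbers, the successive steps satisfy $\sum_j\ell_j=\infty$ and $\sum_j\ell_j^2<\infty$ almost surely. By (6), $r_j^2+2\sum_{i\ge j}\ell_i^2$ is a nonnegative supermartingale with drift at most $-2\nu\ell_jr_j$. Thus $r_j$ converges and $\sum_j\ell_jr_j<\infty$, which forces $r_j\to0$.

*The bound at time $T$.* Divide $[0,T)$ into $k$ epochs of length $\ln2/\gamma$. In epoch $j=0,\dots,k-1$, all steps lie in $[\lambda,4\lambda]$, where $\lambda=2^{-j-1}\sigma_0$. We show that $r\le B\lambda$ at its start implies $r\le B\lambda/2$ at its end, except with probability $3e^{-B/32}$.

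Let $\Phi=e^{r/(8\lambda)}$. Suppose first that $r\ge40\lambda/\nu$, and put $v=|\langle a_e,x\rangle|/r\le\sqrt2$. By (6), $r_+\le r-\ell v+\ell^2/r$. Since $e^{-v/8}\le1-v/10$ on $[0,\sqrt2]$,

$$\mathbb E\Phi_+\le(1-\nu/10)\,e^{2\lambda/r}\,\Phi\le e^{-\nu/20}\Phi.$$

If instead $r<40\lambda/\nu$, then $r_+\le48\lambda/\nu$. In either case,

$$\mathbb E\Phi_+\le e^{-\nu/20}\Phi+e^{6/\nu}.$$

After at least $3B/\nu$ steps, we therefore have $\mathbb E\Phi\le1+(21/\nu)e^{6/\nu}\le2e^{14/\nu}$. Markov's inequality and $B\ge500/\nu$ give

$$\mathbb P(r>B\lambda/2)\le2e^{14/\nu-B/16}\le2e^{-B/32}.$$

The number of activations in an epoch is Poisson or binomial, with mean at least $m\ln2/\gamma-1\ge6B/\nu$. It is below $3B/\nu$ with probability at most $e^{-B/2}$. A union bound over the $k$ epochs completes the proof. ∎

### B.2 Proof of Corollary 6

The comparisons of $c+b$ do not depend on $c\in[0,R]^n$, and $\|c+b-\bar c\mathbf 1\|\le n^2R$. If $c,c'$ have the same demands, route their centred difference along a spanning forest of $H$. Each edge carries at most $nR$, so $\rho_H(c,c')\le n^2R$. Let $B$ be the least value allowed in Theorem 5.

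For the Poisson clock, take $\gamma=\sqrt\alpha/(10B)\le1/4$. The function (2) is convex and continuously differentiable, with $|\sigma'(t)|\ge\sigma_0\gamma e^{-2\gamma t}$. Hence $I(\sigma)\le26/(\sigma_0\gamma)$. Theorem 3 gives distance at most $\delta$ for

$$\sigma_0=\frac{26\,(50d^3+1/\vartheta)\,n^2R}{\gamma\delta}.$$

For a discrete clock, fix a value $\gamma_0$ allowed in Theorem 4. In case (i), $\gamma_0=1/(512n^2)$ works for every admissible $F$. Let $K\ge1$ and $\beta$ be the corresponding constants, and take

$$\gamma=\min\Big\{\gamma_0,\frac{\sqrt\alpha}{10B}\Big\},\qquad\sigma_0=n^2R\,(K/\delta)^{1/\beta}.$$

The envelope satisfies (1) with $\gamma_0$, so the distance is again at most $\delta$.

In both cases, $B\sigma_0$ grows only polylogarithmically in $k$. We can thus choose $k$ with $2^{-k}B\sigma_0\le\epsilon$. For the Poisson clock, the stated order of $k$ suffices because $\alpha\ge1/n^2$, and $T=k\ln2/\gamma$ has the stated order. Theorem 5 and Lemma 1 give the remaining claims. ∎

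### B.3 Proof of Theorem 7

Replacing $S$ by its complement if necessary, assume that $e=(i,j)$ with $i\in S$. Let $X$ and $Y$ be the net amounts entering $S$ during the first $N$ ticks through tapped and hidden edges, respectively. The view determines $X$.

Put $p=\kappa\theta\le1$. By Markov's inequality, with probability at least $7/8$ the hidden edges leaving $S$ are activated at most $8pN$ times. In that case $Y$ lies in the set $\mathcal Y$ of signed sums of at most $8pN$ of the first $N$ stepsizes. This set is known to the observer, and

$$|\mathcal Y|\le\sum_{l\le8pN}\binom Nl2^l\le p^{-8pN}(1+2p)^N\le e^{pN(2+8\ln(1/p))}.$$

Define an event of the view by

$$A_z=\Big\{\min_{y\in\mathcal Y}\Big|\sum_{l\in S}(c_l-\bar c)+z+X+y\Big|\le\sqrt n\,\epsilon\Big\}.$$

By the accuracy assumption, $A_z$ has probability at least $5/8$ under input $c+za_e$. By the privacy assumption, it has probability at least $3/8$ under input $c$.

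For a fixed view, the set of $z$ for which $A_z$ holds has measure at most $2\sqrt n\,\epsilon|\mathcal Y|$. Integrating over $z\in[0,Z]$ under input $c$ gives

$$\tfrac38Z\le2\sqrt n\,\epsilon\;e^{pN(2+8\ln(1/p))}.$$

Taking logarithms proves the theorem. ∎

## Appendix C. Notation Glossary

| Symbol | Meaning |
|---|---|
| $n,m,d,\alpha$ | numbers of nodes and edges, maximum degree, algebraic connectivity |
| $a_e$, $o_e(x)$ | incidence vector of $e$, and the oracle's answer on $e$ |
| $F$, $H$ | tapped and hidden edges |
| $V(c)$, $V_\vartheta(c)$ | the view, and the view with hidden answers and rounded times |
| $\rho_H$ | hidden distance between inputs |
| $\theta$ | resolution of the discrete clock |
| $\sigma_t$, $\xi_t$, $\gamma$ | envelope, public multiplier, bound on the decay rate |
| $\chi$, $h$ | parameters of the hidden graph in Theorem 4(i) |
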